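\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\jm}{\bar\jmath}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{\bf Spatially distributed Gaussian processes can adapt with any number of machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonparametric regression and classification when the design space is divided over $m$ machines, each of which computes its own Gaussian process posterior. Szabo, Hadji and van der Vaart proved that gluing these posteriors together gives adaptive minimax contraction on the unit interval if $m=o(n^{1/(2\alpha+1)}/\log n)$, where $\alpha$ is the regularity of the prior. We remove the restriction on $m$. For Mat\'ern and integrated Brownian motion priors with a vague polynomial trend, we first show that gluing attains the rate $n^{-\beta/(2\beta+d)}$ over $\beta$-smooth functions of $d$ variables if and only if $m=O(n^{d/(2\beta+d)})$. We then give an aggregation rule that merges neighbouring posterior draws when they agree. It attains this rate for all $0<\beta<\alpha+d/2$, without logarithmic factors, uniformly over dyadic partitions into $m\le n$ cells, and it adapts to local regularity. The rule needs one round of communication and $O(m)$ operations at the server. We also show that the general contraction theorem for fixed Gaussian priors holds with no condition on $m$.
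\end{abstract}

\section{Introduction}
A Gaussian process (GP) posterior based on $n$ observations takes of the order $n^3$ operations to compute. Distributed methods lower this cost by dividing the observations over $m$ machines and combining the $m$ local posteriors at a central server. With equal shares the total cost is of the order $n^3/m^2$. The value of such a method therefore depends on how large $m$ can be taken without loss of statistical accuracy.

The observations can be divided at random or according to their location. Random division, as in \cite{scott,hadji}, can give optimal rates if the smoothness of the regression function is known, but the usual ways of learning the smoothness fail for it \cite{SvZ}. In spatial division every machine receives one cell of the design space, and the local posteriors are glued together; see \cite{kim,gramacy} for piecewise GP models. Szabo, Hadji and van der Vaart \cite{SHV} proved that this method can adapt. They consider the unit interval and priors of half-integer regularity $\alpha$ with a random length scale, and obtain the minimax rate over the H\"older classes of order $1/2<\beta\le\alpha$, provided that
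\begin{equation}\label{eq:old}
m=o\bigl(n^{1/(2\alpha+1)}/\log n\bigr).
\end{equation}
For the common choice $\alpha=5/2$ this allows fewer than $n^{1/6}$ machines. Their general theorems for a rate $\eps_n$ require $m^2=o(n\eps_n^2)$, or $m=o(n\eps_n^2/\log n)$ in Gaussian and logistic regression. They leave open the theory for multivariate covariates and for aggregation rules other than gluing, and they observe adaptation to local regularity in simulations only.

We know of no later relaxation of \eqref{eq:old}. Related results concern rescaled Mat\'ern priors on the full data \cite{fang}, banded approximations tuned to a known smoothness \cite{kassi}, and Vecchia approximations \cite{zhu}. The last of these adapt with linear complexity, through one sparse prior on the whole domain rather than through independent local posteriors.

In this paper we first bound the risk of the glued posterior by a sum of local terms. This removes the condition on $m$ from the general theorem of \cite{SHV} for Gaussian priors. Next we determine the exact range of gluing. After a vague polynomial trend is added to the local priors, the glued posterior attains the minimax rate if and only if $m=O(n^{d/(2\beta+d)})$, and no choice of local priors extends this range. Our main result, Theorem~\ref{thm:merge} with Corollaries~\ref{cor:IBM} and~\ref{cor:Matern}, shows that a different aggregation of the same local posteriors has no such limit. The server takes one draw from each machine and replaces groups of neighbouring draws by a common polynomial when this changes them little. The resulting distribution contracts at the adaptive minimax rate even if every machine holds a bounded number of observations. It also adapts to the regularity of the true function on each dyadic subregion.

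Several tools come from earlier work. Expected posterior risk was bounded under sieve conditions at all levels in \cite{ZG}, and sums of fractional powers of prior masses were used in \cite{walker,zhang}. The merging rule is dyadic CART \cite{donoho}, which we analyse by the model selection argument of \cite{BM}. Applying it to posterior draws follows the idea of projection posteriors \cite{LD}. Pooling binned summaries of the data is a known way to allow many machines in point estimation \cite{BD}; our rule uses only the posterior draws and the design. Two further steps make this possible. One is a local exponential bound in which the vague trend costs a constant instead of a logarithm. The other is that the polynomial moments of a local draw, taken on the scale of the mean response, are almost exactly unbiased at every local sample size, also in logistic regression. This is related to the identity of Diaconis and Ylvisaker \cite{DY} for conjugate priors.

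Section~\ref{sec:main} contains the general results and Section~\ref{sec:examples} applies them to integrated Brownian motion and the Mat\'ern process. Section~\ref{sec:discussion} discusses their scope. The proofs are in Sections~\ref{sec:proof:general} and~\ref{sec:proof:examples}, and two auxiliary lemmas are in Section~\ref{sec:aux}.

We write $C^\beta(Q)$ for the H\"older space on a cube $Q$: the derivatives up to order $\lceil\beta\rceil-1$ are bounded and those of the highest order are H\"older continuous of order $\beta-\lceil\beta\rceil+1$. The Euclidean norm is $|\cdot|$, and $x_+=\max(x,0)$. The constants $c,C$ may change from line to line.

\section{Spatially distributed Bayesian inference}\label{sec:main}
We observe independent $Y_1,\dots,Y_n$ at fixed points $x_1,\dots,x_n\in\cD$, where $Y_i$ has density $p_{f_0,i}$ for an unknown bounded function $f_0$. The two main examples are regression with known noise level, scaled to one, and classification:
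\begin{align}
Y_i&\sim N\bigl(f_0(x_i),1\bigr),\label{eq:reg}\\
\Pr(Y_i=1)&=1-\Pr(Y_i=0)=\psi\bigl(f_0(x_i)\bigr),\qquad \psi(t)=1/(1+e^{-t}).\label{eq:class}
\end{align}
These are exponential families with cumulant functions $\Psi(t)=t^2/2$ and $\Psi(t)=\log(1+e^t)$. In both, $0\le\Psi''\le1$.

The design space is partitioned into cells $\cD^{(1)},\dots,\cD^{(m)}$. Machine $k$ holds the observations with index in $I_k=\{i:x_i\in\cD^{(k)}\}$, and $n_k=\#I_k$. It updates a prior $\Pi^{(k)}$ with these observations and draws $f^{(k)}$ from its posterior, independently of the other machines. The \emph{glued posterior} is the conditional law, given the data, of
\[
f=\sum_{k=1}^m 1_{\cD^{(k)}}f^{(k)}.
\]
We write $\E_0$ for the expectation over the data, and $\E$ for the expectation over the data and the posterior draws together. Let $h_i(f,g)^2=\int(\sqrt{p_{f,i}}-\sqrt{p_{g,i}})^2$ and
\[
H_k(f,g)^2=\sum_{i\in I_k}h_i(f,g)^2,\qquad d_n(f,g)^2=\frac1n\sum_{k=1}^mH_k(f,g)^2.
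\]
By Markov's inequality, a bound $\E d_n(f,f_0)^2\le C\eps_n^2$ implies contraction at rate $\eps_n$: the expected posterior mass of $\{d_n(f,f_0)\ge M_n\eps_n\}$ tends to zero whenever $M_n\to\infty$.

\subsection{Contraction of the glued posterior}
In this subsection the model is general.

\begin{assumption}\label{ass:metric}
For each $k$ there is a seminorm $\|\cdot\|_k$ such that the Kullback--Leibler divergences satisfy $\sum_{i\in I_k}K(p_{f,i},p_{g,i})\le\|f-g\|_k^2$ for all $f,g$.
\end{assumption}

For a probability measure $\Gamma$ on functions, we measure the mass near $f_0$ by
\begin{equation}\label{eq:rho}
\rho_k(f_0;\Gamma)=\inf_{r>0}\bigl\{r^2-\log\Gamma(g:\|g-f_0\|_k\le r)\bigr\}.
\end{equation}
Given $A\ge1$ and an integer $t_0\ge1$, we say that $\Gamma$ satisfies the sieve condition $S(A,t_0)$ if for every integer $t\ge t_0$ there is a set of functions $\mathcal N_t$ with
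\begin{equation}\label{eq:sieve}
\#\mathcal N_t\le e^{At},\qquad \Gamma\Bigl(g:\min_{u\in\mathcal N_t}\|g-u\|_k^2>At\Bigr)\le e^{-t}.
\end{equation}
This condition does not involve $f_0$, and remains true when $A$ is increased.

\begin{theorem}\label{thm:glue}
Let Assumption~\ref{ass:metric} hold. The following are true for all $n$ and $m$.
\begin{enumerate}
\item[(i)] If $\Pi^{(k)}$ satisfies $S(A,t_k)$ for every $k$, then, with $C$ depending only on $A$,
\[
\E d_n(f,f_0)^2\le\frac Cn\sum_{k=1}^m\bigl(\rho_k(f_0;\Pi^{(k)})+t_k\bigr).
\]
\item[(ii)] Suppose that each $\Pi^{(k)}$ is a centered Gaussian measure on a separable Banach space that contains $f_0$ and on which $\|\cdot\|_k$ is continuous. Then, with $C$ universal,
\[
\E d_n(f,f_0)^2\le\frac Cn\sum_{k=1}^m\rho_k(f_0;\Pi^{(k)}).
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof:glue}. In the setting of \cite{SHV}, Assumption~\ref{ass:metric} holds with $\|f\|_k^2$ a multiple of $(n/m)\sup_{\cD^{(k)}}f^2$. Their condition on the local concentration function gives prior mass at least $e^{-n\eps_n^2/m}$ to the local uniform ball of radius $2\eps_n$ around $f_0$, so that $\rho_k\le Cn\eps_n^2/m$. Hence (ii) gives Theorem~2 of \cite{SHV} with its condition $n\eps_n^2/m^2\to\infty$ deleted. Part (i) plays the same role for their Theorem~4 on hierarchical priors, but asks for a sieve at every level $t$ instead of at one level.

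The number of machines still enters the rate through the sum of the $\rho_k$. The next proposition shows that this cannot be avoided by any local method.

\begin{proposition}\label{prop:lower}
Consider model \eqref{eq:reg} or \eqref{eq:class} and any sequence of sample sizes $n\to\infty$. Let $f$ be a random function such that, for each $i$, the conditional law of $f(x_i)$ given the data depends only on a fixed set of at most $r_n\ge1$ observations. Then there is a constant function $f_0$, with value in $[0,2]$, such that, for a universal $c>0$,
\[
\limsup_{n\to\infty}\ \Pr\bigl(d_n(f,f_0)\ge c/\sqrt{r_n}\bigr)\ge1/32 .
\]
\end{proposition}

If $n_k=O(n/m)$, the glued posterior thus cannot contract faster than $\sqrt{m/n}$ at all constants, whatever the priors. The same holds if each expert is averaged with a bounded number of neighbours, using weights computed from their data.

\subsection{Adaptation with a vague trend}\label{sec:trend}
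From now on the model is \eqref{eq:reg} or \eqref{eq:class}, $\cD=[0,1]^d$, $m\le n$ and $n\ge3$. We identify a function with the vector of its values at the design points, and put $|u|_Q^2=\sum_{x_i\in Q}u_i^2$. The vectors of mean responses are
\[
\mu=\Psi'(f),\qquad\mu_0=\Psi'(f_0).
\]
In regression $h_i(f,f_0)^2\le(\mu_i-\mu_{0,i})^2$. In classification with $\|f_0\|_\infty\le L$, the $\chi^2$-divergence gives $h_i(f,f_0)^2\le(\mu_i-\mu_{0,i})^2/\psi'(L)$. It is therefore enough to bound the error in $\mu$.

Fix an integer $\ell\ge0$. Let $V_k\subset\RR^{I_k}$ be the space of polynomials of total degree at most $\ell$, evaluated at the local design points. Its dimension is at most $q=\binom{\ell+d}{d}$. Let $P_k$ be the orthogonal projection onto $V_k$. The local prior $\Pi^{(k)}$ is the law of
\begin{equation}\label{eq:prior}
b^{(k)}+g^{(k)},\qquad b^{(k)}\sim N(0,B^2P_k),\quad g^{(k)}\sim\Gamma_k,\quad B=n^\nu,
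\end{equation}
where $\nu\ge1$ is fixed and the two terms are independent. Thus the trend $b^{(k)}$ has independent $N(0,B^2)$ coefficients in an orthonormal basis of $V_k$. In the examples $\Gamma_k$ is the law of a GP with a random length scale. We now use \eqref{eq:rho} and \eqref{eq:sieve} with the norm
\begin{equation}\label{eq:norm}
\|u\|_k^2=|u-P_ku|^2+B^{-2}|P_ku|^2,\qquad u\in\RR^{I_k},
\end{equation}
which nearly ignores polynomials, and write $\rho_k=\rho_k(f_0;\Gamma_k)$. Assumption~\ref{ass:metric} is not needed for this norm.

Let $\Lambda=\max_k\max_{i\in I_k}(P_k)_{ii}$ be the largest leverage, so that $v_i^2\le\Lambda|v|^2$ for $v\in V_k$. Define the known number
\[
a=\begin{cases}\log n,&\text{in model \eqref{eq:class} if }\Lambda>(\log n)^{-2},\\ 1,&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:trend}
Suppose that each $\Gamma_k$ satisfies $S(A,1)$ for the norm \eqref{eq:norm}. There are $c,C>0$ depending only on $(A,\nu,d,\ell)$, and $n_0$ depending also on $L$, such that for $n\ge n_0$, $\|f_0\|_\infty\le L$ and every $k$,
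\[
\E\exp\bigl\{c\,|\mu-\mu_0|_{\cD^{(k)}}^2\bigr\}\le\exp\{C(a+\rho_k)\}.
\]
In particular, $\E|\mu-\mu_0|^2\le (C/c)\bigl(am+\sum_k\rho_k\bigr)$.
\end{theorem}

The proof is in Section~\ref{sec:proof:trend}. The usual prior mass argument would charge a multiple of $\log B$ to every machine. When $a=1$ this term cancels between the numerator and the denominator of the posterior. The fact that $c$ and $C$ do not depend on $L$ will allow a penalty that uses no information about $f_0$.

\subsection{Aggregation by merging}\label{sec:merge}
A dyadic cube $Q\subset\cD$ of side $2^{-j}$ is said to have generation $j(Q)=j$. Boundaries are assigned so that the generations form nested partitions. Let $m=2^{d\jm}\le n$ and let the cells be the cubes of generation $\jm$. For $j(Q)\le\jm$, let $\mathfrak P(Q)$ be the set of partitions of $Q$ into dyadic cubes of generation at most $\jm$.

To each such cube $R$ we attach a projection $P_R$ and a cost $a(R)$. If $R$ is a single cell, then $P_Ru$ is the restriction of $u$ to $R$, and $a(R)=a$. If $R$ contains several cells, then $P_Ru$ is the least squares fit to $u$ on $R$ by a polynomial of degree at most $\ell$, and $a(R)=1$. In both cases $P_Ru$ is zero outside $R$. For a partition $\cP$ put $P_\cP=\sum_{R\in\cP}P_R$ and $a(\cP)=\sum_{R\in\cP}a(R)$.

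Given one draw from each machine, the server forms $\mu=\Psi'(f)$ and computes
\begin{equation}\label{eq:merge}
\widehat\cP\in\mathop{\rm argmin}_{\cP\in\mathfrak P(\cD)}\bigl\{|\mu-P_\cP\mu|^2+\lambda\,a(\cP)\bigr\},\qquad\tilde\mu=P_{\widehat\cP}\,\mu,
\end{equation}
with a fixed rule for ties. On a cell that belongs to $\widehat\cP$ the GP draw is kept. On a larger cube the draws are merged into one polynomial. In regression we set $\tilde f=\tilde\mu$. In classification we truncate $\tilde\mu$ to $[1/n,1-1/n]$ and apply $\psi^{-1}$ to obtain $\tilde f$. For large $n$ the truncation does not increase the error in any coordinate. The \emph{merged posterior} is the conditional law of $\tilde f$ given the data.

The criterion in \eqref{eq:merge} is additive, so one pass from the leaves to the root of the dyadic tree minimizes it. This pass needs from each cell only $\sum\mu_i^2$, the moments of $\mu$ up to degree $\ell$, and the moments of the design up to degree $2\ell$. Finding $\widehat\cP$ and the polynomials takes $O(m)$ arithmetic operations.

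\begin{theorem}\label{thm:merge}
In the setting of Theorem~\ref{thm:trend} there is $\lambda_0$, depending only on $(A,\nu,d,\ell)$, with the following property. Let $\lambda\ge\lambda_0$, $n\ge n_0$, $m=2^{d\jm}\le n$ and $\|f_0\|_\infty\le L$. Then for $Q=\cD$, and for every dyadic cube $Q$ with $j(Q)<\jm$,
\[
\E|\tilde\mu-\mu_0|_Q^2\le C\biggl(\min_{\cP\in\mathfrak P(Q)}\bigl\{|\mu_0-P_\cP\mu_0|_Q^2+a(\cP)\bigr\}+\sum_{k:\,\cD^{(k)}\subset Q}(\rho_k-A)_++j(Q)\biggr),
\]
where $C$ depends only on $(A,\nu,d,\ell,\lambda)$.
\end{theorem}

The proof is in Section~\ref{sec:proof:merge}. Taking $Q=\cD$ and the partition into cells recovers the bound for gluing. The gain is that a machine no longer has a fixed price. If $f_0$ is close to a polynomial on a cell, then $(\rho_k-A)_+$ is small, and the cell can share the cost $a(R)=1$ with many others.

\section{Examples}\label{sec:examples}
We use the dyadic cells of Section~\ref{sec:merge} and assume, for a constant $\kappa\ge1$, that
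\begin{equation}\label{eq:design}
\max_kn_k\le\kappa n/m,\qquad\text{and, in classification only,}\qquad\Lambda\le\kappa m/n.
\end{equation}
Regular grids satisfy both conditions uniformly in $m\le n$. For the second one this follows from $\Lambda\le1$ when $n/m$ is bounded, and otherwise from Riemann sums and the equivalence of norms on the space of polynomials.

Let $G$ be a GP of regularity $\alpha$ and $G_x^\tau=G_{\tau x}$. In \eqref{eq:prior} we take $\nu\ge\alpha+1$ and let $\Gamma_k$ be the law of $G^\tau$, with $\tau$ random and independent of $G$. Every machine has its own $\tau$. The hyper-prior is specified through
\begin{equation}\label{eq:J}
J=(n\tau^{2\alpha})^{d/(2\alpha+d)}/m,
\end{equation}
for which we assume that, for fixed positive constants and all $t\ge1$,
\begin{equation}\label{eq:hyper}
\Pr(t\le J\le2t)\ge c_1e^{-d_1t},\qquad\Pr(J>t)\le c_2e^{-d_2t}.
\end{equation}
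An exponential $J$ is allowed. So is a density of $\tau$ proportional to $e^{-DJ}$ for a constant $D>0$, which for $d=1$ is the form used in \cite{SHV}. We write $\eps_n=n^{-\beta/(2\beta+d)}$ for the minimax rate.

\subsection{Rescaled integrated Brownian motion}
Let $d=1$, let $W$ be a Brownian motion and let $G_x=\int_0^x(x-s)^\ell/\ell!\,dW_s$ be its $\ell$-fold integral. Its regularity is $\alpha=\ell+1/2$. The trend in \eqref{eq:prior} takes the place of the polynomial by which this process is usually released at zero.

\begin{corollary}\label{cor:IBM}
Consider model \eqref{eq:reg} or \eqref{eq:class} with this prior, and assume \eqref{eq:design} and \eqref{eq:hyper}. There is $\lambda_0$, depending only on $\kappa$ and the constants in the prior, such that for $\lambda\ge\lambda_0$, $0<\beta<\alpha+d/2$ and $L>0$ the following hold for all $n\ge n_0$ and all $m=2^{d\jm}\le n$. The constants $C,n_0$ do not depend on $n$, $m$, $f_0$ or $Q$.
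\begin{enumerate}
\item[(i)] If $\|f_0\|_{C^\beta(\cD)}\le L$, then the glued posterior satisfies $\E d_n(f,f_0)^2\le C(\eps_n^2+am/n)$. It contracts at rate $\eps_n$ at every $f_0\in C^\beta(\cD)$ if and only if $m=O(n^{d/(2\beta+d)})$.
\item[(ii)] If $\|f_0\|_{C^\beta(\cD)}\le L$, then the merged posterior satisfies
\[
\E d_n(\tilde f,f_0)^2\le Cn^{-2\beta/(2\beta+d)}.
\]
\item[(iii)] Let $Q$ be as in Theorem~\ref{thm:merge}. If only $\|f_0\|_\infty\le L$ and $\|f_0\|_{C^\beta(Q)}\le L$, then
\[
\frac1{n\vol(Q)}\E\sum_{x_i\in Q}h_i(\tilde f,f_0)^2\le C\Bigl(\eps_n^2+\frac{1+j(Q)}{n\vol(Q)}\Bigr).
\]
\end{enumerate}
In regression, $h_i(f,g)$ may be replaced throughout by $|f(x_i)-g(x_i)|$.
\end{corollary}

Neither the prior nor the merging rule depends on $\beta$ or $L$. By (iii), on a fixed region where $f_0$ is $\beta$-smooth the merged posterior has the rate for that smoothness, however rough $f_0$ is elsewhere. A logarithmic term like $j(Q)$ is familiar from adaptive estimation on shrinking neighbourhoods \cite{CL}.

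\subsection{Mat\'ern process}
Let $d\ge1$ and $\alpha>0$ be arbitrary. The rescaled Mat\'ern process $G^\tau$ is the centered stationary GP with unit variance and spectral density
\begin{equation}\label{eq:matern}
\xi\mapsto C_{\alpha,d}\,\tau^{2\alpha}(\tau^2+|\xi|^2)^{-\alpha-d/2},\qquad\xi\in\RR^d.
\end{equation}

\begin{corollary}\label{cor:Matern}
Consider model \eqref{eq:reg} or \eqref{eq:class} on $[0,1]^d$, with the Mat\'ern process and a trend of degree $\ell\ge\alpha+d/2-1$. Under \eqref{eq:design} and \eqref{eq:hyper}, all conclusions of Corollary~\ref{cor:IBM} hold. In particular, for every $0<\beta<\alpha+d/2$ the merged posterior contracts at rate $n^{-\beta/(2\beta+d)}$, uniformly over H\"older balls and over $m=2^{d\jm}\le n$.
\end{corollary}

Both corollaries are proved in Section~\ref{sec:proof:examples}.

\section{Discussion}\label{sec:discussion}
The limit on the number of machines in spatially distributed GP inference comes from gluing. A user who glues must choose $m$ for the smoothest function that may occur. With merging, $m$ can be chosen on computational grounds alone. For $m\asymp n$ the method consists of $O(n)$ posterior computations of bounded dimension and $O(n)$ further operations. The corollaries also extend the range $d=1$, $1/2<\beta\le\alpha$ of \cite{SHV} to all dimensions and $0<\beta<\alpha+d/2$, and the Mat\'ern regularity need not be a half-integer.

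Our example priors differ from those of \cite{SHV} by the vague trend, and we do not claim the results on merging without it. The trend prevents the machines from shrinking in a common direction, an error that averaging would not reduce. As in \cite{SHV}, the loss is measured at the design points and the aggregated draws may be discontinuous. We have not optimized $\lambda_0$, studied the method numerically, or investigated the coverage of credible sets.

\appendix
\section{Proofs of the general results}\label{sec:proof:general}
When a single machine is considered we drop the index $k$, and write
\[
\cL(f)=\prod_{i\in I_k}\frac{p_{f,i}}{p_{f_0,i}}(Y_i),\qquad Z=\int\cL\,d\Pi .
\]
Cells without observations have zero loss and need no argument. With the universal constants $c_0,C_0$ of Lemma~\ref{lem:ball}, fix
\[
s=1-\frac1{4A},\qquad\gamma=\min\Bigl\{\frac{c_0}{12A},\frac1{8C_0A}\Bigr\}.
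\]
Suppose that $\Gamma$ satisfies $S(A,t_0)$. For $\Gamma$-almost every $g$ there is a smallest $t\ge t_0$ such that $g$ is within $\sqrt{At}$ of $\mathcal N_t$. Assign $g$ to the first $u\in\mathcal N_t$ within this distance. This gives a partition into sets $F_{t,u}$ with $\sum_u\Gamma(F_{t,u})\le e^{t_0-t}$. By H\"older's inequality and $s\ge3/4$,
\begin{equation}\label{eq:powers}
\sum_{u\in\mathcal N_t}\Gamma(F_{t,u})^s\le e^{(1-s)At}e^{s(t_0-t)}\le e^{t_0-t/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:glue}}\label{sec:proof:glue}
It suffices to bound $\E H(f,f_0)^2$ for one machine and to sum. Put $\rho=\rho_k(f_0;\Pi)$. Restricting the integral $Z$ to a ball around $f_0$ and applying Jensen's inequality and Assumption~\ref{ass:metric} gives $-\E_0\log Z\le\rho$. Two more applications of Jensen's inequality give, for measurable $F\ge0$ and $0<s'\le1$,
\begin{equation}\label{eq:jensen}
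\E F(f)\le\E_0\log\frac{\int e^F\cL\,d\Pi}Z\le\frac1{s'}\log\E_0\Bigl(\int e^F\cL\,d\Pi\Bigr)^{s'}+\rho.
\end{equation}

\paragraph{Proof of (i)}
The squared Hellinger distance is at most the Kullback--Leibler divergence, so $F_{t,u}$ lies in an $H$-ball of radius $\sqrt{At}$. By the subadditivity of $x\mapsto x^s$, Lemma~\ref{lem:ball} and \eqref{eq:powers},
\[
\E_0\Bigl(\int e^{\gamma H(f,f_0)^2}\cL\,d\Pi\Bigr)^s\le2\sum_{t\ge t_k}e^{t_k-t/2}e^{C_0\gamma At}\le Ce^{t_k}.
\]
Now apply \eqref{eq:jensen} with $s'=s$.

\paragraph{Proof of (ii)}
For every $t>\rho$ we have $\Pi(\|f-f_0\|^2\le t)\ge e^{-t}$, and hence $\Pi(\|f\|^2\le t)\ge e^{-t}$ by Anderson's lemma. Lemma~\ref{lem:gauss} shows that $\Pi$ satisfies $S(9,\lfloor\rho\rfloor+1)$. If $\rho\ge1/4$, the assertion follows from the local bound in (i).

Otherwise take $\rho<t<1/4$. The balls of radius $\sqrt t$ around $f_0$, $-f_0$ and $0$ all have mass above $3/4$. The first two therefore intersect, so $\|f_0\|^2\le t$. The third and Fernique's inequality then give $\int e^{c\|f-f_0\|^2/t}\,d\Pi\le C$ for universal $c,C$. Apply \eqref{eq:jensen} with $F=cH(\cdot,f_0)^2/t$ and $s'=1$, and use $\E_0\cL\le1$. This yields $\E H(f,f_0)^2\le Ct$. Finally let $t\downarrow\rho$.

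\subsection{Proof of Proposition~\ref{prop:lower}}
Let $\eta=r_n^{-1/2}$ and $\theta\in[0,1]$, and identify numbers with constant functions. In both models $h_i(\theta,\theta+\eta)\ge2c'\eta$ for a universal $c'>0$, and the Kullback--Leibler divergence per observation is at most $\eta^2/2$. By Pinsker's inequality the laws of $f(x_i)$ under $\theta$ and $\theta+\eta$ are at total variation distance at most $1/2$. With the triangle inequality this gives
\[
\Pr\nolimits_\theta\bigl(h_i(f,\theta)\ge c'\eta\bigr)+\Pr\nolimits_{\theta+\eta}\bigl(h_i(f,\theta+\eta)\ge c'\eta\bigr)\ge1/2.
\]
Average over $i$. Under one of the two constants, the fraction of indices with error at least $c'\eta$ has mean at least $1/4$. It is then at least $1/8$ with probability at least $1/8$. So $u_n(\theta)=\Pr_\theta(d_n(f,\theta)\ge c'\eta/\sqrt8)$ satisfies $u_n(\theta)+u_n(\theta+\eta)\ge1/8$. Integration over $[0,1]$ gives $\int_0^2u_n\ge1/16$. By Fatou's lemma applied to $1-u_n$, we get $\int_0^2\limsup_nu_n\ge1/16$, which proves the claim.

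\subsection{Proof of Theorem~\ref{thm:trend}}\label{sec:proof:trend}
Let $\delta$ be the Euclidean distance on $\RR^{I_k}$ in regression, and $\delta=H_k$ in classification. In both cases
\[
|\Psi'(f)-\Psi'(f')|\le\delta(f,f')\le|f-f'|.
\]
We distinguish regression (R), classification with $a=1$ (C1), and classification with $a=\log n$ (C2). In case (C1) put $w_i=\psi'(f_0(x_i))$ and $\underline w=\psi'(L)$. In the other cases put $w_i=\underline w=1$. Then $\underline w\le w_i\le1$. Let $|v|_w^2=\sum_iw_iv_i^2$, and for measurable $E\subset V$ define
\[
\omega(E)=(2\pi B^2)^{-\dim V/2}\,{\rm Leb}_V(E),\qquad\omega_0=\omega(\{v\in V:|v|_w\le1\}).
\]
Every translate of $E$ has probability at most $1\wedge\omega(E)$ under the prior of the trend. Since $|v|_w\le|v|$, we have $\omega_0\ge n^{-C}$. Write $Z_\gamma=\int e^{\gamma\delta(f,f_0)^2}\cL\,d\Pi$. We show below that, for $n\ge n_0$,
\begin{align}
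\E_0Z^{-1}&\le\omega_0^{-1}e^{7+3\rho},\label{eq:den}\\
\E_0Z_\gamma^s&\le\omega_0^se^{Ca}.\label{eq:num}
\end{align}
The theorem follows, because the inequalities of Jensen and Cauchy--Schwarz give
\[
\E e^{s\gamma\delta(f,f_0)^2/2}\le\E_0(Z_\gamma/Z)^{s/2}\le(\E_0Z_\gamma^s)^{1/2}(\E_0Z^{-1})^{s/2},
\]
and $\omega_0$ cancels on the right.

\paragraph{Proof of \eqref{eq:den}}
Direct calculation gives $\E_0\cL(f_0+u)^{-1}=e^{\chi(u)}$, where
\[
\chi(u)=\sum_{i}\bigl\{\Psi(f_{0,i}+u_i)+\Psi(f_{0,i}-u_i)-2\Psi(f_{0,i})\bigr\}.
\]
The function $\chi$ is convex and $\chi(u)\le|u|^2$. If $v\in V$ and $|v|_w\le1$, then $\chi(2v)\le4e$. This is immediate except in case (C1). There $v_i^2\le\Lambda/\underline w\le1/4$ for $n\ge n_0$, and it follows from $|(\log\psi')'|\le1$. By convexity, $\chi(v+z)\le2e+2|z|^2$ for such $v$ and all $z$.

For $r>0$ consider the event $F=\{\|g-f_0\|\le r,\ |b+P(g-f_0)|_w\le1\}$. On $F$ we have $\chi(b+g-f_0)\le2e+2r^2$. Also $|b|\le Br+\underline w^{-1/2}\le B(r+1)$ for $n\ge n_0$. Bounding the density of $b$ from below gives
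\[
\Pi(F)\ge\omega_0e^{-(r+1)^2/2}\,\Gamma(\|g-f_0\|\le r).
\]
If this is positive, restricting $Z$ to $F$ and applying Jensen's inequality gives $\E_0Z^{-1}\le\Pi(F)^{-1}e^{2e+2r^2}$. Taking the infimum over $r$ proves \eqref{eq:den}.

\paragraph{Proof of \eqref{eq:num}}
We claim that for every $u\in\RR^{I_k}$ there are a countable partition $(E_l)$ of $V$ and points $v_l\in E_l$ such that $\delta(u+v,u+v_l)\le C$ for $v\in E_l$, and
\begin{equation}\label{eq:claim}
\sum_l\bigl(1\wedge\omega(E_l)\bigr)^se^{-\gamma\delta(u+v_l,f_0)^2}\le\omega_0^se^{Ca}.
\end{equation}
Assume this for the moment. For $g\in F_{t,u}$ write $b+g=u+v+z$, where $v=b+P(g-u)\in V$ and $|z|\le\sqrt{At}$. The event $\{g\in F_{t,u},\,v\in E_l\}$ has prior mass at most $\Gamma(F_{t,u})(1\wedge\omega(E_l))$. On this event $b+g$ lies in the $\delta$-ball of radius $C+\sqrt{At}$ around $u+v_l$. Lemma~\ref{lem:ball}, \eqref{eq:claim} and \eqref{eq:powers} give
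\[
\E_0Z_\gamma^s\le C\omega_0^se^{Ca}\sum_{t\ge1}e^{1-t/2}e^{2C_0\gamma At},
\]
which is \eqref{eq:num}, as $2C_0\gamma A\le1/4$.

To prove the claim, let $V_0=V$ in case (R), $V_0=\emptyset$ in case (C2), and
\[
V_0=\{v\in V:\delta(u+v,f_0)^2\le(\log n)^{3/2}\}
\]
in case (C1). We first show that, with universal constants,
\begin{equation}\label{eq:equiv}
c|v-v'|_w\le\delta(u+v,u+v')\le C|v-v'|_w,\qquad v,v'\in V_0.
\end{equation}
Only (C1) needs an argument. The Hellinger distance between the Bernoulli laws with log odds $x$ and $y$ is $h(x,y)=2\sin(|\varphi(x)-\varphi(y)|/2)$, where $\varphi=\arcsin\sqrt\psi$ takes values in $(0,\pi/2)$ and $\varphi'=\sqrt{\psi'}/2$. Since $|(\log\psi')'|\le1$, we have $h(x,y)^2\asymp w_i(x-y)^2$ with universal constants if $x$ and $y$ are both within distance one of $f_{0,i}$. By monotonicity, $h(x,f_{0,i})^2\ge c\underline w$ if $|x-f_{0,i}|>1$.

Let $\mathcal I$ be the set of $i$ for which $u_i+v_i$ or $u_i+v_i'$ is at distance more than one from $f_{0,i}$. Then $\#\mathcal I\le C(\log n)^{3/2}/\underline w$. Using $\Lambda\le(\log n)^{-2}$, we obtain for $n\ge n_0$
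\[
\sum_{i\in\mathcal I}(v_i-v_i')^2\le\frac{\#\mathcal I\,\Lambda}{\underline w}|v-v'|_w^2\le\frac{C}{\underline w^2\sqrt{\log n}}|v-v'|_w^2\le\frac12|v-v'|_w^2 .
\]
The left side bounds the contribution of $\mathcal I$ to both $\delta(u+v,u+v')^2$ and $|v-v'|_w^2$. Outside $\mathcal I$ the terms of these two sums are comparable. This proves \eqref{eq:equiv}.

Choose a maximal $1$-separated set of points $v_l$ in $V_0$ for $|\cdot|_w$, and partition $V_0$ according to the nearest point. Each part has $\omega(E_l)\le\omega_0$ and, by \eqref{eq:equiv}, bounded $\delta$-radius. The points with $\delta(u+v_l,f_0)\le R$ form a set of $|\cdot|_w$-diameter at most $CR$, so by comparison of volumes there are at most $(1+CR)^q$ of them. These parts contribute at most $C\omega_0^s$ to \eqref{eq:claim}.

It remains to partition $V\setminus V_0$ in classification. Divide $(0,\pi/2)$ into $\lceil2\sqrt n\rceil$ equal intervals, and group the vectors $v$ according to the intervals that contain $\varphi(u_i+v_i)$, $i\in I_k$. Each group has $\delta$-diameter at most one. The groups are determined by $M\le2n^{3/2}$ half-spaces in a space of dimension at most $q$, so their number is at most $\sum_{i\le q}\binom Mi\le(3n^2)^q$. Pick any $v_l$ in each nonempty group. Since $\omega_0\ge n^{-C}$, their total contribution is at most $\omega_0^sn^C=\omega_0^se^{Ca}$ in case (C2). In case (C1) it is at most $\omega_0^sn^Ce^{-\gamma(\log n)^{3/2}}\le\omega_0^s$ for $n\ge n_0$. This proves the claim. Note that $L$ has entered only through $n_0$.

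\subsection{Proof of Theorem~\ref{thm:merge}}\label{sec:proof:merge}
We regard the local draw as a draw of the pair $(b^{(k)},g^{(k)})$ from its posterior. The next lemma shows that the errors of different machines average out. Its first step is the known fact that a Lipschitz score is sub-Gaussian; see, for example, Lemma~4 of \cite{chewi}.

\begin{lemma}\label{lem:score}
In the setting of Theorem~\ref{thm:trend}, let $\zeta^{(k)}=P_k(\mu-\mu_0)+B^{-2}b^{(k)}$. Then
\[
\E e^{\langle v,\zeta^{(k)}\rangle}\le e^{3|v|^2/2}\quad(v\in V_k),\qquad\E|B^{-2}b^{(k)}|^2\le\frac{C(\log n+\rho_k)}{n^2}.
\]
\end{lemma}

\begin{proof}
Given $g$ and the data, $b$ has a density on $V$ proportional to $e^{-U}$, where
\[
U(b)=\sum_i\bigl\{\Psi(b_i+g_i)-Y_ib_i\bigr\}+\frac{|b|^2}{2B^2},\qquad\nabla U(b)=P(\mu-Y)+\frac b{B^2}.
\]
The Hessian is at most twice the identity, so $U(b-v)\le U(b)-\langle\nabla U(b),v\rangle+|v|^2$. By translation invariance of Lebesgue measure,
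\[
1=\E\bigl(e^{U(b)-U(b-v)}\mid g,Y\bigr)\ge e^{-|v|^2}\E\bigl(e^{\langle\nabla U(b),v\rangle}\mid g,Y\bigr).
\]
Now $\zeta=\nabla U(b)+P(Y-\mu_0)$, and $\E_0e^{\langle v,Y-\mu_0\rangle}\le e^{|v|^2/2}$ because $\Psi''\le1$. This gives the first bound. For the second, Jensen's inequality, $\E_0\cL=1$ and \eqref{eq:den} give
\[
\frac{\E|b|^2}{4B^2}\le\log\int e^{|b|^2/(4B^2)}\,d\Pi+\log\E_0Z^{-1}\le C(\log n+\rho),
\]
and $B\ge n$.
\end{proof}

Fix $Q$. Write $\Delta=\mu-\mu_0$ and $\rho_Q=\sum_{\cD^{(k)}\subset Q}(\rho_k-A)_+$, and let $\zeta,b\in\RR^n$ be the concatenations of the local vectors.

\paragraph{A bound for all partitions}
We show that there are a constant $C_1$, depending only on $(A,\nu,d,\ell)$, and a random variable $\Xi\ge0$ such that
\begin{equation}\label{eq:uniform}
|P_\cP\Delta|^2\le C_1a(\cP)+\Xi\quad\text{for all }\cP\in\mathfrak P(Q),\qquad\E\Xi\le C(1+\rho_Q).
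\end{equation}
Let $R$ contain several cells. The range of $P_R$ has dimension at most $q$ and lies in $\bigoplus_kV_k$, so $P_R\Delta=P_R(\zeta-B^{-2}b)$. Put $X_R=2|P_R\zeta|^2$. For an independent standard normal vector $\mathsf N$ in this range, Lemma~\ref{lem:score} and the independence of the machines give
\[
\E e^{|P_R\zeta|^2/12}=\E e^{\langle\mathsf N,\zeta\rangle/\sqrt6}\le\E e^{|\mathsf N|^2/4}\le2^{q/2}.
\]
For a cell $R=\cD^{(k)}$ put $X_R=|\Delta|_R^2-C'(\rho_k-A)_+$, where $C'=C/c$ is the ratio of the constants in Theorem~\ref{thm:trend}. For both kinds of cube we then have $\E e^{c'X_R}\le e^{C''a(R)}$, with suitable $c',C''$.

The variables $X_R$, $R\in\cP$, are independent. A partition with $l$ parts corresponds to a tree with fewer than $2l$ nodes, so there are at most $4^l$ such partitions, and each has $a(\cP)\ge l$. With $C_1=(C''+3)/c'$ it follows that
\[
\E\max_{\cP}\exp\Bigl\{c'\Bigl(\sum_{R\in\cP}X_R-C_1a(\cP)\Bigr)\Bigr\}\le\sum_{l\ge1}4^le^{-3l}\le1.
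\]
Hence \eqref{eq:uniform} holds with
\[
\Xi=\max_\cP\Bigl(\sum_{R\in\cP}X_R-C_1a(\cP)\Bigr)_++2|B^{-2}b|_Q^2+C'\rho_Q.
\]
The mean of the middle term is bounded by Lemma~\ref{lem:score}, since $m\le n$.

\paragraph{Selection within $Q$}
Set $\lambda_0=8C_1$. Let $\widehat\cP_Q$ be any minimizer of $|\mu-P_\cP\mu|_Q^2+\lambda a(\cP)$ over $\mathfrak P(Q)$, and write $\hat\mu=P_{\widehat\cP_Q}\mu$ and $\hat a=a(\widehat\cP_Q)$. Fix $\cP\in\mathfrak P(Q)$ and let $\bar\mu=P_\cP\mu_0$. Expanding the squares in $|\mu-\hat\mu|_Q^2+\lambda\hat a\le|\mu-\bar\mu|_Q^2+\lambda a(\cP)$ gives
\[
|\hat\mu-\mu_0|_Q^2+\lambda\hat a\le|\bar\mu-\mu_0|_Q^2+\lambda a(\cP)+2\langle\Delta,\hat\mu-\bar\mu\rangle .
\]
Every cube of the common refinement $\cP^*$ of $\cP$ and $\widehat\cP_Q$ belongs to one of these two partitions. Thus $a(\cP^*)\le a(\cP)+\hat a$. The vector $\hat\mu-\bar\mu$ lies in the range of $P_{\cP^*}$, so by \eqref{eq:uniform}
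\begin{align*}
2\langle\Delta,\hat\mu-\bar\mu\rangle&\le4|P_{\cP^*}\Delta|^2+\tfrac14|\hat\mu-\bar\mu|^2\\
&\le\tfrac\lambda2\bigl(a(\cP)+\hat a\bigr)+4\Xi+\tfrac12|\hat\mu-\mu_0|_Q^2+\tfrac12|\bar\mu-\mu_0|_Q^2 .
\end{align*}
Rearranging, we find
\begin{equation}\label{eq:oracle}
|\hat\mu-\mu_0|_Q^2+\lambda\hat a\le3\bigl(|\bar\mu-\mu_0|_Q^2+\lambda a(\cP)\bigr)+8\Xi .
\end{equation}

\paragraph{Comparison with the global selection}
If $Q$ is a union of cubes of $\widehat\cP$, then by additivity these cubes form a minimizer over $\mathfrak P(Q)$, and \eqref{eq:oracle} applies to $\tilde\mu$ on $Q$.

Otherwise $Q$ is strictly contained in some $R\in\widehat\cP$, and $1\le j(Q)<\jm$. Complete $\widehat\cP_Q$ to a partition $\cP'$ of $R$ by adding the siblings of the cubes on the path from $R$ to $Q$. There are at most $2^dj(Q)$ of these, each of cost one. The partition $\{R\}$ is optimal on $R$, and the range of $P_R$ is contained in that of $P_{\cP'}$. Therefore
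\[
|P_{\cP'}\mu-P_R\mu|^2=|\mu-P_R\mu|_R^2-|\mu-P_{\cP'}\mu|_R^2\le\lambda\bigl(\hat a+2^dj(Q)\bigr).
\]
On $Q$ the two projections equal $\hat\mu$ and $\tilde\mu$, so that
\[
|\tilde\mu-\mu_0|_Q^2\le2\bigl(|\hat\mu-\mu_0|_Q^2+\lambda\hat a\bigr)+2^{d+1}\lambda j(Q).
\]
In both cases $|\tilde\mu-\mu_0|_Q^2$ is at most twice the right side of \eqref{eq:oracle} plus $2^{d+1}\lambda j(Q)$. Take expectations and minimize over $\cP$.

\section{Proofs for the examples}\label{sec:proof:examples}
The two processes are treated together. Put $y=n\eps_n^2/m$. The corollaries rest on the following lemma, proved in Section~\ref{sec:proof:prior}.

\begin{lemma}\label{lem:prior}
For either prior there is $A$, depending only on $\kappa$ and the constants in the prior, such that every $\Gamma_k$ satisfies $S(A,1)$ and the following holds. If $0<\beta<\alpha+d/2$ and $\|f_0\|_{C^\beta(\cD^{(k)})}\le L$, then $\rho_k\le A+Cy$, where $C$ may also depend on $\beta$ and $L$.
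\end{lemma}

\subsection{Proof of Corollaries~\ref{cor:IBM} and~\ref{cor:Matern}}
The bound in (i) follows from Theorem~\ref{thm:trend} and Lemma~\ref{lem:prior}. If $m=O(n\eps_n^2)$, then $a=1$ for large $n$ by \eqref{eq:design}, and the bound is $O(\eps_n^2)$. If not, pass to a subsequence along which $m/(n\eps_n^2)\to\infty$. Proposition~\ref{prop:lower} with $r_n=\kappa n/m$ gives a constant $f_0$ at which contraction at rate $\eps_n$ fails.

Statement (ii) is the case $Q=\cD$ of (iii). For (iii) we apply Theorem~\ref{thm:merge}. Write $D=n\eps_n^2\vol(Q)$. The cube $Q$ contains $m\vol(Q)$ cells, so Lemma~\ref{lem:prior} gives $\rho_Q\le CD$. Define $j_*$ by $2^{dj_*}\le n\eps_n^2<2^{d(j_*+1)}$.

If $\jm\le j_*$, then $a=1$ for $n\ge n_0$. The partition of $Q$ into cells has no approximation error and costs $m\vol(Q)\le D$.

If $\jm>j_*$, partition $Q$ into cubes of generation $\max\{j_*,j(Q)\}$, which is less than $\jm$. This costs at most $1+D$. The function $\Psi'\circ f_0$ has bounded $C^\beta(Q)$-norm and $\beta<\ell+1$. By Taylor's theorem and \eqref{eq:design}, the squared approximation error is at most $Cn\vol(Q)2^{-2\beta j_*}\le CD$.

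In both cases $\E|\tilde\mu-\mu_0|_Q^2\le C(D+1+j(Q))$. The comparison with $h_i$ in Section~\ref{sec:trend} completes the proof.

\subsection{Proof of Lemma~\ref{lem:prior}}\label{sec:proof:prior}
Map the cell onto $[0,1]^d$ by a translation and a dilation, and denote the images of the design points by $z_i$. In these coordinates the scale is $\theta=\tau m^{-1/d}$. With $N=n/m$ and $\eta=1+2\alpha/d$ we have
\begin{equation}\label{eq:scaling}
N\theta^{2\alpha}=J^\eta,\qquad Nm^{-2\beta/d}=y^{1+2\beta/d},\qquad 1/n\le y\le N.
\end{equation}
Let $T=I-P+B^{-1}P$, so that $\|u\|_k=|Tu|$. Below, $G^\tau$ refers to a fixed value of $\tau$.

\paragraph{Covariance}
We show that there is a positive semidefinite matrix $\Sigma$, not depending on $\tau$, whose ordered eigenvalues $\sigma_i$ satisfy
\begin{equation}\label{eq:cov}
\sigma_i\le Ci^{-\eta},\qquad\Cov(TG^\tau)\preceq(1\vee J)^\eta\,\Sigma .
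\end{equation}
Let $e_\xi=(e^{\mathrm i\xi\cdot z_i})_{i\in I_k}$. For $u\perp V$,
\begin{equation}\label{eq:spectral}
\Var\langle u,G^\tau\rangle\le C\theta^{2\alpha}\int|\langle u,e_\xi\rangle|^2\,|\xi|^{-2\alpha-d}\,d\xi .
\end{equation}
For the Mat\'ern process this follows from \eqref{eq:matern}. For integrated Brownian motion the variance is $\theta^{2\alpha}$ times the squared $L_2$-norm of $x\mapsto\sum_iu_i(z_i-x)^\ell1_{\{x<z_i\}}/\ell!$. Since $u\perp V$, this function vanishes outside $[0,1]$. Its Fourier transform has modulus $|\langle u,e_\xi\rangle||\xi|^{-\ell-1}$, and \eqref{eq:spectral} follows from Plancherel's identity.

By \eqref{eq:scaling}, $\Cov((I-P)G^\tau)\preceq J^\eta\Sigma_0$, where
\[
u^\top\Sigma_0u=\frac CN\int|\langle u,(I-P)e_\xi\rangle|^2\,|\xi|^{-2\alpha-d}\,d\xi .
\]
For an integer $r\ge1$ let $P^{[r]}$ be the projection onto the piecewise polynomials of degree at most $\ell$ on $r^d$ equal subcubes. It has rank at most $qr^d$, and $P^{[1]}=P$. Taylor's theorem gives $|(I-P^{[r]})e_\xi|^2\le Cn_k\min\{1,(|\xi|/r)^{2\ell+2}\}$. As $0<\alpha<\ell+1$ and $n_k\le\kappa N$, integration yields
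\[
{\rm tr}\bigl((I-P^{[r]})\Sigma_0(I-P^{[r]})\bigr)\le Cr^{-2\alpha}.
\]
For $r=1$ this bounds the trace of $\Sigma_0$. In general it bounds the sum of its eigenvalues of index above $qr^d$, so the eigenvalue of index $2qr^d$ is at most $Cr^{-2\alpha-d}$. Thus $\Sigma_0$ has the decay in \eqref{eq:cov}.

The prior mean of $|G^\tau|^2$ is $n_k$ for the Mat\'ern process, and at most $n_k\tau^{2\alpha}\le\kappa m^{2\alpha}J^\eta$ for integrated Brownian motion. Since $B\ge n^{\alpha+1}$, in both cases $\Cov(B^{-1}PG^\tau)\preceq\kappa(1\vee J)^\eta P$. As $P$ has rank at most $q$, the matrix $\Sigma=2\Sigma_0+2\kappa P$ satisfies \eqref{eq:cov}.

\paragraph{Small balls and sieves}
For $t\ge1$ let $X_t\sim N(0,t^\eta\Sigma)$. Since $\eta>1$,
\[
-\log\E e^{-|X_t|^2}=\frac12\sum_i\log(1+2t^\eta\sigma_i)\le\frac12\int_0^\infty\log\bigl(1+C(t/x)^\eta\bigr)\,dx=C't .
\]
It follows that $\Pr(|X_t|^2\le C't+1)\ge e^{-C't}-e^{-C't-1}\ge e^{-C't-1}$. By \eqref{eq:cov} and Anderson's lemma, if $J\le t$ then $TG^\tau$ gives every symmetric convex set at least the mass that $X_t$ gives it. With $C_2=C'+1$ we obtain
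\begin{equation}\label{eq:smallball}
\Pr(\|G^\tau\|_k^2\le C_2t)\ge\Pr(|X_t|^2\le C_2t)\ge e^{-C_2t},\qquad t\ge1\vee J.
\end{equation}
By \eqref{eq:hyper} there is $C_3\ge1$ with $\Pr(J>C_3t)\le e^{-t}/2$ for $t\ge1$. Apply Lemma~\ref{lem:gauss} to $X_{C_3t}$, with $C_2C_3t$ in place of $t$. The resulting symmetric convex set misses $TG^\tau$ with probability at most $e^{-3t}\le e^{-t}/2$, for each $\tau$ with $J\le C_3t$. Mapping its cover back by $T^{-1}$ shows that $\Gamma_k$ satisfies $S(9C_2C_3,1)$.

Restricting to $1\le J\le2$ in \eqref{eq:smallball} shows that $\rho_k(0;\Gamma_k)\le C_4$ for a constant $C_4$. We take $A=\max\{9C_2C_3,2C_4\}$. No constant so far depends on $f_0$, $\beta$ or $L$.

\paragraph{Prior mass for $y\le1$}
Let $F$ be $f_0$ minus its Taylor polynomial of degree $\lceil\beta\rceil-1\le\ell$ at the centre of the cell, written in the coordinates $z$. Then $\|F\|_{C^\beta([0,1]^d)}\le Cm^{-\beta/d}$. By \eqref{eq:scaling}, for $y\le1$,
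\[
\|f_0\|_k^2\le|F|^2+nL^2/B^2\le Cy^{1+2\beta/d}+L^2/n\le Cy .
\]
The ball of radius $r+\|f_0\|_k$ around $f_0$ contains the ball of radius $r$ around zero. Hence $\rho_k\le2\rho_k(0;\Gamma_k)+2\|f_0\|_k^2\le A+Cy$.

\paragraph{Prior mass for $y>1$}
Extend $F$ to a function supported in $[-1,2]^d$ with H\"older norm of the same order. Such a function belongs to $B^\beta_{\infty,\infty}\cap B^\beta_{2,\infty}$. It therefore has a Littlewood--Paley decomposition $F=\sum_{j\ge0}F_j$, with $\hat F_j$ supported in $\{|\xi|\le2^{j+1}\}$ and $\|F_j\|_\infty+\|F_j\|_{L_2}\le Cm^{-\beta/d}2^{-j\beta}$; see \cite{triebel}. Let $h$ be the sum of the $F_j$ with $2^{jd}\le y$. Summing geometric series, and using $\beta<\alpha+d/2$ and \eqref{eq:scaling}, we get
\begin{equation}\label{eq:approx}
N\|F-h\|_\infty^2\le Cy,\qquad\|h\|_\infty+\|h\|_{L_2}\le C,\qquad N\int|\xi|^{2\alpha+d}|\hat h|^2\,d\xi\le Cy^{1+\eta}.
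\end{equation}
Let $y\le J\le2y$. We find an element $\bar h$ of the reproducing kernel Hilbert space (RKHS) $\HH^\tau$ of $G^\tau$ with
\begin{equation}\label{eq:rkhs}
\|\bar h\|_{\HH^\tau}^2\le Cy,\qquad\bar h-h\in V,\qquad|\bar h|^2\le CB^2 .
\end{equation}
For the Mat\'ern process take $\bar h=h$. Its squared RKHS norm is at most a constant times the integral of $|\hat h|^2$ divided by the spectral density, and hence at most
\[
C\theta^d\|h\|_{L_2}^2+C\theta^{-2\alpha}\int|\xi|^{2\alpha+d}|\hat h|^2\,d\xi\le Cy .
\]
Here we used \eqref{eq:approx} and $\theta^d=J(J/N)^{d/(2\alpha)}\le Cy$.

For integrated Brownian motion take $\bar h(z)=\int_0^z(z-x)^\ell h^{(\ell+1)}(x)/\ell!\,dx$ on the cell, and zero to the left of it. On the cell it differs from $h$ by a polynomial of degree at most $\ell$. Its squared RKHS norm is at most $\theta^{-2\alpha}\int_0^1(h^{(\ell+1)})^2\le Cy$. Moreover $|\bar h|^2\le n_k\int_0^1(h^{(\ell+1)})^2\le Cy^{2+2\alpha}\le CB^2$.

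From \eqref{eq:approx} and \eqref{eq:rkhs} we obtain $\|\bar h-f_0\|_k^2\le|h-F|^2+B^{-2}|\bar h-f_0|^2\le Cy$. The shift inequality \eqref{eq:shift} below and \eqref{eq:smallball} with $t=2y$ now give $\Pr(\|G^\tau-f_0\|_k^2\le Cy)\ge e^{-Cy}$. Integrating over $y\le J\le2y$ with \eqref{eq:hyper} proves $\rho_k\le Cy$.

\section{Auxiliary lemmas}\label{sec:aux}
Let $\delta=H_k$ in any model, or let $\delta$ be the Euclidean distance on $\RR^{I_k}$ in model \eqref{eq:reg}. There is a universal $c_0\in(0,1)$ such that for every $f_1$, with $R=\delta(f_1,f_0)$, some test $\phi$ based on the local data satisfies
\begin{equation}\label{eq:test}
\E_0\phi\le e^{-c_0R^2},\qquad\sup_{f:\,\delta(f,f_1)\le c_0R}\E_f(1-\phi)\le e^{-c_0R^2}.
\end{equation}
For $H_k$ this is due to Le Cam and Birg\'e; see Lemma~2 of \cite{GV}. In the Euclidean case the test that rejects if $\langle Y-f_0,f_1-f_0\rangle>R^2/2$ works with $c_0=1/32$. Put $C_0=2+3/c_0^2$.

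\begin{lemma}\label{lem:ball}
Let $1/2\le s<1$ and $0<\gamma\le c_0(1-s)/3$. If $\Theta$ is a measure of total mass $M<\infty$ concentrated on $\{f:\delta(f,f_1)\le r\}$, then
\[
\E_0\Bigl(\int e^{\gamma\delta(f,f_0)^2}\cL\,d\Theta\Bigr)^s\le2M^s\exp\bigl\{C_0\gamma r^2-\gamma\delta(f_1,f_0)^2\bigr\}.
\]
\end{lemma}

\begin{proof}
By scaling we may take $M=1$. Put $R=\delta(f_1,f_0)$ and $\bar\cL=\int\cL\,d\Theta$, so that $\E_0\bar\cL\le1$. The left side is at most $e^{2\gamma R^2+2\gamma r^2}\E_0\bar\cL^s$. If $r>c_0R$, the claim follows from $\E_0\bar\cL^s\le1$. Otherwise \eqref{eq:test} and the Cauchy--Schwarz inequality give
\[
\E_0\bar\cL^{1/2}\le(\E_0\phi)^{1/2}+\bigl(\E_0(1-\phi)\bar\cL\bigr)^{1/2}\le2e^{-c_0R^2/2}.
\]
By H\"older's inequality, $\E_0\bar\cL^s\le(\E_0\bar\cL^{1/2})^{2(1-s)}(\E_0\bar\cL)^{2s-1}\le2e^{-3\gamma R^2}$.
\end{proof}

Let $X$ be a centered Gaussian element of a separable Banach space, with RKHS $\HH$ and RKHS unit ball $\HH_1$. Let $\mathbb B_1$ be the closed unit ball of a continuous seminorm. We use the shift inequality and Borell's inequality (see \cite{vVvZrkhs}): for $h\in\HH$ and $r,M>0$,
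\begin{align}
\Pr(\|X-h\|\le r)&\ge e^{-\|h\|_\HH^2/2}\Pr(\|X\|\le r),\label{eq:shift}\\
\Pr(X\in M\HH_1+r\mathbb B_1)&\ge\Phi\bigl(\Phi^{-1}(\Pr(\|X\|\le r))+M\bigr),\label{eq:borell}
\end{align}
where $\Phi$ is the standard normal distribution function. The last lemma is the sieve construction of \cite{vVvZ}.

\begin{lemma}\label{lem:gauss}
If $\Pr(\|X\|^2\le t)\ge e^{-t}$, then the symmetric convex set $4\sqrt t\,\HH_1+\sqrt t\,\mathbb B_1$ has probability at least $1-e^{-3t}$ and can be covered by at most $e^{9t}$ balls of radius $3\sqrt t$.
\end{lemma}

\begin{proof}
By \eqref{eq:borell} and $\Phi^{-1}(e^{-t})\ge-\sqrt{2t}$, the complement has probability at most $1-\Phi((4-\sqrt2)\sqrt t)\le e^{-3t}$. Take points of $4\sqrt t\,\HH_1$ at mutual distance more than $2\sqrt t$. The balls of radius $\sqrt t$ around them are disjoint, and by \eqref{eq:shift} each has probability at least $e^{-9t}$. So there are at most $e^{9t}$ such points, and a maximal collection gives the cover.
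\end{proof}

\end{document}
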